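# Maintaining the ROC convex hull in a sliding window takes nearly log-squared time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The area under the ROC curve of the last $k$ entries of a stream can be maintained exactly in $O(\log k)$ time per entry. Several other standard measures depend on the convex hull of the curve. They include the area under the hull, Hand's $H$-measure, and the Brier score and log loss after isotonic calibration. The best known update time for these is $O(\log^2 k)$.

We prove that this time is optimal up to a factor of $O((\log\log k)^2)$. Maintaining any of these measures takes $\Omega((\log k/\log\log k)^2)$ time per entry in the cell-probe model. The bound is unconditional. It allows amortization, randomization and an additive error of $k^{-4}$, and it holds even if entries never expire.

The proof also shows that the structure of Overmars and van Leeuwen is optimal, up to the same factor, for maintaining the areas of planar convex hulls that can be split and concatenated.

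## 1 Introduction

Suppose that a deployed classifier scores a stream of events, and that the true label of each event becomes known shortly afterwards. To notice when the classifier starts to fail, we keep the last $k$ scores and labels, and we evaluate a quality measure after every event. How much must one event cost?

For the area under the ROC curve (AUC) the cost is small. Tatti [18] showed how to estimate AUC with relative error $\epsilon$ in $O((\log k)/\epsilon)$ time per event. He later showed how to maintain it exactly in $O(\log k)$ time [19].

AUC does not tell us how well the classifier performs once its threshold is tuned or its scores are calibrated. That is determined by the *convex hull* of the ROC curve [4, 17]. The $H$-measure [6], the area under the hull, and the loss of isotonic regression are all functions of this hull. Tatti raised the problem of monitoring the $H$-measure in [18]. In [19] he obtained $O(\log^2 k)$ time by adapting the convex hull structure of Overmars and van Leeuwen [12].

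The second logarithm looks avoidable. The hull of an ordinary point set can be maintained under insertions in logarithmic time [16], and the structure of Brodal and Jacob [1] handles deletions as well in logarithmic amortized time. However, one new entry moves a whole suffix of the ROC curve, and it was left open in [19] whether the faster methods carry over.

In this paper we show that no method achieves such a speed-up. Every algorithm for these measures needs $\Omega((\log k/\log\log k)^2)$ amortized time. Their complexity is therefore $\log^{2-o(1)}k$, and they are provably harder to monitor than AUC.

The proof has three steps.

1. We define a problem in which each output is a sum of $g=\Theta(\log k/\log\log k)$ prefix sums over changing arrays. We show that an output costs $\Omega(g^2)$ time, even though different prefix sums share their arguments.
2. We realize this problem with a planar point set in which vertical slabs can be hidden. A lattice construction lets $O(1)$ operations expose $g$ new hull edges, each of which computes one prefix sum.
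3. We simulate the point set with a stream of unweighted entries. Entries cannot be withdrawn at will, so the simulation slowly distorts the picture. We spread the distortion evenly, which turns it into a harmless linear map.

Section 2 defines the measures and states the theorem. Sections 3, 4 and 5 carry out the three steps. Earlier work is discussed in Section 6, and open problems in Section 7.

## 2 Preliminaries

A window $W$ is a multiset of *entries*, each with a score and a label. As in [18], low scores suggest a positive label. Let $N_s$ and $P_s$ be the numbers of negative and positive entries with score at most $s$, and let $N$ and $P$ be the totals. The *ROC hull* is the upper convex hull of $(0,0)$ and the points $(N_s,P_s)$. The area under it, divided by $NP$, is called AUCH.

Suppose that a false positive costs $c$ and a false negative costs $1-c$. Given a weight function $u\ge 0$, the average loss at the best threshold is
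$$
\mathit{loss}_u=\frac1{|W|}\int_0^1\min_s\big[cN_s+(1-c)(P-P_s)\big]\,u(c)\,dc .
$$
Write $(n,p)$ for the displacement along a hull edge. The best threshold accepts the edges with $cn<(1-c)p$, so
$$
|W|\,\mathit{loss}_u=\sum_{(n,p)}(n+p)\,\psi\Big(\frac p{n+p}\Big),\quad\text{where}\quad
\psi(x)=\int_0^1\min\{c(1-x),(1-c)x\}\,u(c)\,dc. \tag{1}
$$
We call $u$ *admissible* if $\int_0^1 c(1-c)u(c)\,dc<\infty$ and $u$ is positive and Lipschitz near $1/2$. Then $\psi$ is bounded, $\psi(1)=0$, and $\psi''=-u$ near $1/2$.

The hull edges are the blocks of isotonic regression, which predicts $p/(n+p)$ on a block [4]. The weight $u=2$ gives the Brier score of this regression, and $u=1/(c(1-c))$ gives its log loss. The $H$-measure, with class priors estimated from the window, is $1-\mathit{loss}_u/\psi(P/|W|)$ for a beta density $u$. All these weights are admissible.

The structure in [19] keeps the hull edges in a balanced search tree with $O(\log^2k)$ time per update. Both the area and the sum in Eq. 1 can be stored as subtree aggregates, so this upper bound applies to all our measures.

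We use the *cell-probe model* [22]. Memory consists of $w$-bit cells with $O(w)$-bit addresses. An operation pays one *probe* for each cell that it reads or writes. Computation and random bits are free. Lower bounds in this model apply to the word RAM, however much space is used.

**Theorem 1.** *Fix one of AUCH, the $H$-measure, or $\mathit{loss}_u$ with $u$ admissible. Let $\log k\le w\le(\log k)^{O(1)}$. Suppose that after each new entry an algorithm reports the measure of the last $k$ entries, and that each report is within $k^{-4}$ of the true value with probability at least $2/3$. Then there is a stream of at most $2k$ entries, with scores in $\{0,\dots,k\}$, on which the expected number of probes is*
$$
\Omega\bigg(k\Big(\frac{\log k}{\log\log k}\Big)^2\bigg).
$$
*The same holds if entries never expire.*

## 3 A supporting lower bound for prefix sums

### 3.1 The problem

Let $g\le w$ be a sufficiently large integer. The notation $o(1)$ refers to $g\to\infty$. Put
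$$
B=w^{12}\quad\text{and}\quad L=B^{3g},
$$
and write $[n]=\{1,\dots,n\}$.

A *layout* consists of $m$ *outputs*, a set of *selectors* and a set of *pointers*. A *term* is a pair $e=(t,d)$, where $t$ is an output and $0\le d<g$. Each term has a selector $a(e)$ and a pointer $b(e)$. We require two properties.

- **(L1)** There are $O(m)$ selectors and pointers, and $m=2^{O(g)}$.
- **(L2)** Each pointer occurs in at most $g$ terms, and these terms have distinct selectors.

For every term $e$ and every $i\in[B]$ there is an array $X_{e,i}[1..L]$ of numbers in $\{0,\dots,Q-1\}$, initially zero. An *update* adds a value modulo $Q$ to one array element. A *query* assigns some $i_a\in[B]$ to every selector $a$ and some $j_b\in[L]$ to every pointer $b$. It asks for the $m$ integers
$$
\sigma_t=\sum_{e=(t,d)}\ \sum_{l\le j_{b(e)}}X_{e,\,i_{a(e)}}[l].
$$
By (L1) there are $L^{O(m)}$ queries. Hence we can fix a prime $Q=L^{O(1)}$ such that
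$$
2^m\cdot(\text{number of queries})\le Q^{m/8}. \tag{2}
$$

The *hard input* has phases $\tau=0,\dots,2L-1$. Let $\mathit{rev}$ reverse the $3g$ base-$B$ digits of a number. Phase $\tau$ first adds an independent uniform value to element $1+\mathit{rev}(\tau\bmod L)$ of every array. It then asks $gB$ independent uniform queries. The total number of updates and the total number of requested sums are both
$$
U=2LmgB.
$$

**Proposition 2.** *Consider a randomized data structure whose initial memory is arbitrary but independent of the hard input. If each requested sum is correct with probability at least $2/3$, then the expected number of probes is $\Omega(g^2U)$.*

The rest of this section proves the proposition. We combine the chronogram method [5] with cell sampling [13], following Larsen [11]. We may assume that the expected number of probes is at most $g^2U$.

### 3.2 Epochs

Choose one query of the last $L$ phases uniformly at random. Its *history* consists of its position, the initial memory, the random bits, and all earlier operations. Going backwards from the start of its phase, cut off $g$ consecutive *epochs* of $B^{2g},B^{2g+1},\dots,B^{3g-1}$ phases. They fit, since their total length is less than $L$.

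Fix an epoch, let $J$ be its number of phases, and put $I=mgJ$. Let $A$ be the set of cells whose last write before the query happened in this epoch. Let $A'$ be the set of cells written between the epoch and the query.

There are $L$ choices for the phase of the query. A given phase lies in the epoch for at most $J$ of them, and it can contribute to $A'$ for at most $2J/B$ of them. Thus $\mathbb E|A|\le 2g^2BI$ and $\mathbb E|A'|\le4g^2I$. By Markov's inequality, with probability $1-o(1)$,
$$
|A|\le 2g^3BI\quad\text{and}\quad |A'|\le 4g^3I. \tag{3}
$$

Divide $[L]$ into $J$ equal consecutive *blocks*. The phases of the epoch run through all residues modulo $J$. Because the digits are reversed, the epoch updates exactly one element in each block of each array.

A *slot* is a triple $(e,i,z)$ naming block $z\in[J]$ of the array $X_{e,i}$. For each term $e$, a query *uses* the slot in which $i=i_{a(e)}$ and $z$ is the block containing $j_{b(e)}$.

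### 3.3 Marking slots

Given the history, we can try any query on the same memory state. A *sample* is a set $C\subseteq A$ with $|C|\le I/32$. It *resolves* a query if the query probes no cell of $A\setminus C$.

Each sample defines a set of *marked* slots by the following procedure. An output of a query is called *new* if it is answered correctly and at least one of its $g$ slots is currently unmarked.

1. Mark all slots with $z=1$.
2. While $C$ resolves a query with at least $m/4$ new outputs, take the lexicographically first such query. Mark every slot $(e,i,z)$ that it uses, together with the neighbors $(e,i,z\pm1)$.

We first show that the procedure cannot run for long.

**Lemma 3.** *With probability $1-o(1)$, the history satisfies Eq. 3 and every sample marks at most $\sqrt B\,I$ slots.*

*Proof.* Let $K=\lceil\sqrt BJ/4\rceil$. If the loop has fewer than $K$ rounds, then it marks at most $mgB+3mg\sqrt BJ/4\le\sqrt B\,I$ slots. So it suffices to bound the probability that Eq. 3 holds and some sample $C$ allows $K$ rounds.

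Fix the history except for the vector $\xi$ of values added in the epoch. This vector is uniform over $\mathbb F_Q$. If $C$ allows $K$ rounds, form a *certificate* from the addresses and contents of $A'\cup C$, the first $K$ chosen queries, and their sets of new outputs. By Eqs. 2 and 3, there are at most $2^{O(wg^3I)}Q^{Km/8}$ certificates.

A certificate determines the answers to its queries. Indeed, each cell that they read either is listed in the certificate or has not changed since the start of the epoch. The new outputs are correct, so modulo $Q$ they give at least $Km/4$ linear equations in $\xi$.

These equations are independent. Consider a new output $t$ with an unmarked slot $(e,i,z)$, and restrict all linear forms to the $J$ variables of $X_{e,i}$. The form of $t$ becomes the sum of an initial segment of these variables. The segment is nonempty, since $z>1$. The other outputs of the same round restrict to zero. An output of an earlier round restricts to zero, or to a prefix sum ending in a block $z'$ with $|z-z'|\ge2$. In the latter case a whole block lies between the two ends, so the segments differ. Sums over distinct nonempty initial segments are linearly independent. Hence the form of $t$ is not spanned by these other forms.

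It follows that a fixed certificate arises with probability at most $Q^{-Km/4}$. The total probability is at most $2^{O(wg^3I)}Q^{-Km/8}$. This is $o(1)$, because $wg^3I\le w^5mJ$ while $Km\ge w^6mJ/4$. ∎

### 3.4 Testing the samples

We now draw $J$ *test queries*, independently of the history. All their selector values are independent and uniform. For each pointer, an independent uniform bijection assigns the $J$ blocks to the $J$ tests, and each test takes a uniform position in its block. Each test on its own is a uniform query.

**Lemma 4.** *Fix a history as in Lemma 3. With probability $1-o(1)$, for every sample, fewer than $I/4$ of the $I$ pairs (test, term) use a marked slot.*

*Proof.* Consider a pointer with $r$ terms. By (L2), $r\le g$, and each pattern of values for its $r$ selectors occurs in $J/B^r\ge B^g$ tests in expectation. We want every pattern of every pointer to occur at most $2J/B^r$ times. By the Chernoff bound, this fails with probability at most $O(m)B^g\exp(-B^g/3)=o(1)$. Fix selector values for which it holds.

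Next fix a sample, and let $\kappa(e,z)$ be the number of $i$ for which $(e,i,z)$ is marked. Take a pointer $b$ with at least one term. Let $Y(q,z)$ be the number of its terms that use a marked slot if test $q$ receives block $z$. Comparing with uniform selector values gives
$$
\sum_q B^{Y(q,z)/2}\le 2J\prod_{e:\,b(e)=b}\Big(1+\frac{\kappa(e,z)}{\sqrt B}\Big).
$$
The pointer contributes $Y_b=\sum_zY(\pi(z),z)$ marked pairs, where $\pi$ is its bijection. We bound the sum over bijections by the sum over all maps and use $(2J)^J/J!\le6^J$. This gives
$$
\mathbb E\,B^{Y_b/2}\le\frac1{J!}\prod_z\sum_qB^{Y(q,z)/2}\le 6^J\exp\Big(\sum_{e:\,b(e)=b}\ \sum_z\frac{\kappa(e,z)}{\sqrt B}\Big).
$$
There are at most $mg$ such pointers, their bijections are independent, and at most $\sqrt B\,I$ slots are marked. So $Y=\sum_bY_b$ satisfies $\mathbb E\,B^{Y/2}\le6^I\exp(I)\le17^I$. By Markov's inequality,
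$$
\Pr[Y\ge I/4]\le(17B^{-1/8})^I.
$$
By Eq. 3, the number of samples is at most $(200g^3B)^{I/32}\le B^{I/16}$. The union bound gives a failure probability of $(17B^{-1/16})^I=o(1)$. ∎

*Proof of Proposition 2.* In expectation, at most a third of the $mJ$ test outputs are wrong. Hence at least half are correct with probability at least $1/3$. With probability at least $1/4$, this event and the conclusions of Lemmas 3 and 4 all hold. Assume that they do.

Let $C$ be the set of cells of $A$ probed by the tests, and suppose that $|C|\le I/32$. Then $C$ is a sample that resolves every test. When its marking procedure ends, each test has fewer than $m/4$ new outputs. So more than $mJ/4$ test outputs are correct but not new, and all $g$ slots of each such output are marked. This contradicts Lemma 4.

Therefore $\mathbb E|C|\ge I/128$, and one uniform query probes at least $mg/128$ cells of $A$ in expectation. The sets $A$ of the $g$ epochs are disjoint, so the chosen query makes at least $mg^2/128$ probes in expectation. It was chosen uniformly from $LgB$ queries, which gives a total of at least $g^2U/256$. ∎

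## 4 Computing prefix sums with a convex hull

A *masked point set* consists of points in the plane and closed vertical slabs. An *operation* adds or removes one point or one slab. A point is *visible* if it lies in no slab.

For a finite set $Z\subset[1/4,3/4]^2$, let $f$ be the upper hull of $Z$ and the two *anchors* $(0,0)$ and $(1,0)$, viewed as a function on $[0,1]$. The *area* of $Z$ is $\int f$, and its *energy* is $\int (f')^2$. The area will serve for AUCH, and the energy for the other measures.

**Proposition 5.** *Let $\Phi$ be the area or the energy. There are a layout, a number $\mu\ge L^{-O(1)}$, and a simulation of the problem of Section 3 by a masked point set, with the following properties.*

1. *Building and dismantling the set take $O(U)$ operations. An update takes $O(1)$ operations, and a query takes $O(m)$.*
2. *All points lie in $[1/4,1/2]^2$, and all slabs lie over $[1/4,1/2]$. Points present at the same time have distinct abscissae. Distinct abscissae of points or slab boundaries differ by at least $L^{-O(1)}$.*
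3. *For each output $t$, there is a moment during the query at which the visible set $Z$ satisfies*
$$\Phi(Z+\zeta)=\Phi_0+\mu\,\sigma_t\quad\text{for every shift }\zeta\in[0,1/4]^2.$$
*Here $\Phi_0$ depends on the query, $t$ and $\zeta$, but not on the arrays.*

We describe the construction in convenient coordinates and scale it at the end.

### 4.1 Sites

Let $\lambda=2+\sqrt3$ and $v_r=(\lambda^{-r},\lambda^r)$. Since $v_{r+1}=4v_r-v_{r-1}$, any two consecutive vectors $v_r,v_{r+1}$ form a basis of the same lattice. The product of the two coordinates of $\alpha v_r+\beta v_{r+1}$ is
$$
(\alpha+\beta/\lambda)(\alpha+\beta\lambda)=(\alpha+\beta)^2+2\alpha\beta. \tag{4}
$$
For a nonzero lattice vector, this is a nonzero integer. Call $\alpha v_0+\beta v_1$ *even* or *odd* according to the parity of $\alpha$. By the recurrence, $v_{2d}$ is odd and $v_{2d+1}$ is even.

Put $D=16^g$. The *sites* are the lattice points in $(0,2D)^2$. By Eq. 4, two sites differ by at least $1/(2D)$ in each coordinate.

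The selectors are the odd sites, and the pointers are the even sites. The outputs are the even sites in $[D,2D)^2$. For a term $e=(t,d)$, set
$$
a(e)=t-v_{2d}\quad\text{and}\quad b(e)=t-v_{2d+1}.
$$
Both are sites, since $\lambda^{2g}<D$. There are $\Theta(D^2)$ sites and $\Theta(D^2)$ outputs, which gives (L1). A pointer $b$ has at most one term for each $d$. The selector of that term is $b+v_{2d+1}-v_{2d}$, and these are distinct for distinct $d$. This gives (L2).

Define the *$\theta$-height* of a point by $h_\theta(x,y)=y+\theta x$, and put $\theta_d=\lambda^{4d+1}$. Note that $1<\theta_d<D^2/50$.

**Lemma 6.** *Let $e=(t,d)$ be a term. The sites $a(e)$ and $b(e)$ have the same $\theta_d$-height. If $|\theta-\theta_d|\le1/D$, then their $\theta$-heights exceed by more than $2$ that of every other site strictly below and to the left of $t$.*

*Proof.* The vectors $v_{2d}$ and $v_{2d+1}$ both have $\theta_d$-height $\lambda^{2d}(1+\lambda)>4$. Write a site strictly below and to the left of $t$ as $t-\alpha v_{2d}-\beta v_{2d+1}$. Both factors in Eq. 4 are positive, and $\alpha+\beta$ lies between them. Thus $\alpha+\beta\ge1$.

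If $\alpha+\beta=1$, then the product is $1+2\beta(1-\beta)$. This is positive only for $\beta\in\{0,1\}$, that is, for $a(e)$ and $b(e)$. Every other site has $\alpha+\beta\ge2$, so its $\theta_d$-height is lower by more than $4$. Changing $\theta$ by at most $1/D$ changes this difference by less than $2$. ∎

### 4.2 Points

Put $\rho=1/(BD^8)$. A pointer $b$ with value $j$ is represented by the point
$$
b[j]=b-(0,\,j\rho/L).
$$
A selector $a$ with value $i$ is represented by points on or just below the parabolic *arc*
$$
\gamma_{a,i}(\theta)=a+\rho\,(iD^2+\theta,\,-\theta^2/2),\qquad 1\le\theta\le D^2/2.
$$
The point $\gamma_{a,i}(\theta)$ has the largest $\theta$-height on its arc. All these points are within $D^{-4}$ of their sites in each coordinate. So for $1\le\theta\le D^2/2$, their $\theta$-heights differ from those of their sites by less than $1$. The horizontal ranges of the arcs are separated from each other, and from the sites, by at least $\rho$.

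Fix an array $X_{e,i}$ with $e=(t,d)$. Write $\gamma=\gamma_{a(e),i}$ and $b=b(e)$, and let
$$
F(\theta)=h_\theta(b)-h_\theta(\gamma(\theta)).
$$
The derivative $F'(\theta)$ is the horizontal distance from $\gamma(\theta)$ to $b$. The corresponding distance between the two sites is $\lambda^{-2d}(1-1/\lambda)\in[2/D,1]$, so $1/D\le F'\le1$. By Lemma 6,
$$
F(\theta_d)=-\rho\,(iD^2\theta_d+\theta_d^2/2)\in[-D^{-4},0].
$$
Consequently there are $\eta_0<\dots<\eta_L$ in $[\theta_d,\theta_d+1/D]$ with $F(\eta_j)=j\rho/L$. They satisfy $\eta_j-\eta_{j-1}\ge\rho/L$, and for $\theta$ in this interval
$$
h_\theta(b[j])>h_\theta(\gamma(\theta))\iff\theta>\eta_j. \tag{5}
$$
We call $\gamma(\eta_0),\dots,\gamma(\eta_L)$ the *knots* of the array. Arrays that share an arc have different values of $d$, so their knots occupy disjoint parts of it.

The element $X_{e,i}[l]$ is represented by a *bump*, which is a point over the midpoint of the chord between knots $l-1$ and $l$. Let $\Delta\ge\rho^2/L$ be the width of this chord. Bending the chord through a bump at height $y$ above it adds $\Delta y/2$ to the area and $4y^2/\Delta$ to the energy. The arc passes at height $\Delta^2/(8\rho)$, where both gains are at least $\rho^5/(16L^3)$. We can therefore place the bump strictly below the arc so that its gain in $\Phi$ is exactly
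$$
\mu_0\,X_{e,i}[l],\qquad\text{where }\mu_0=\frac{\rho^5}{16L^3Q}.
$$

### 4.3 Update and query procedures

To build the set, we add all knots and bumps, and we cover each arc with a slab over its horizontal range. An update replaces one bump.

A query visits the sites from bottom to top. At each site it does the following.

1. If the site is an output $t$, add a slab from the abscissa of $t$ to $3D$. This is the moment for $t$. Then remove the slab.
2. If the site is a pointer $b$, add the point $b[j_b]$. If it is a selector $a$, remove the slab of the arc $\gamma_{a,i_a}$.

At the end, the query undoes the changes made in step 2.

*Proof of Proposition 5.* Scale the construction by
$$
(x,y)\mapsto\big(1/4+x/(12D),\ 1/3+y/D^4\big).
$$
Properties 1 and 2 follow from the description above. Scaling multiplies gains in area by $1/(12D^5)$ and gains in energy by $12/D^7$, and shifting does not change them. Let $\mu$ be $\mu_0$ times the appropriate factor.

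We verify Property 3 in the original coordinates. There, for any shift, the anchors have $|x|\le9D$ and $y\le-D^4/3$. So their $\theta$-heights are below those of all other points when $1\le\theta\le D^2/2$. At the moment for $t$, the visible points are exactly the chosen representatives of the sites strictly below and to the left of $t$.

Consider a visible bump $l$ belonging to a term $(t',d)$. Its left knot has a larger $\theta$-height when $\theta\le\eta_{l-1}$, and its right knot does when $\theta\ge\eta_l$. So if the bump is on the hull, it maximizes the $\theta$-height for some $\theta\in(\eta_{l-1},\eta_l)$. By Lemma 6, it must then belong to the selector of $e=(t,d)$, which means that $t'=t$.

Let $j=j_{b(e)}$. If $l>j$, then $\theta>\eta_j$, and by Eq. 5 the pointer is higher than the bump. So the bump is not on the hull.

If $l\le j$, then Eq. 5 and Lemma 6 show that knots $l-1$ and $l$ maximize the $\eta_{l-1}$-height and the $\eta_l$-height, respectively. Both knots are on the hull, with or without the bumps. Bump $l$ is the only point horizontally between them, so it contributes exactly its gain.

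Thus the bumps contribute $\mu\sigma_t$ in total, and we take $\Phi_0$ to be the value without them. ∎

We will also need to know that rounding does little harm.

**Lemma 7.** *Move each point of $Z\subset[1/4,3/4]^2$ by at most $\delta\le1/20$, and move the anchors vertically by at most $\delta$. Then the area and the energy change by $O(\delta)$.*

*Proof.* The old and new hulls $f$ and $\tilde f$ are concave, with slopes $O(1)$. Every new point lies below the concave function $f+O(\delta)$, and symmetrically for the old points. Hence $|f-\tilde f|=O(\delta)$, which settles the area. The energies differ by $\int(f-\tilde f)'(f+\tilde f)'$. Since $(f+\tilde f)'$ is bounded and monotone, integration by parts bounds this by $O(\delta)$. ∎

## 5 Simulating the hull with a stream

A *run* builds the masked point set, processes one hard input, and dismantles the set. Choose $V=\Theta(U)$ so that a run has at most $V/2$ operations. Let $M\ge L$ be a sufficiently large multiple of $4$, with $M=L^{O(1)}$. Put
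$$
S=M^2+1,\qquad \Lambda=M^4V,\qquad R=\lfloor k/(6S)\rfloor.
$$
We take $g=\lfloor c\log k/\log w\rfloor$ for a small constant $c>0$. Then $L=k^{\Theta(1)}$ and
$$
R\ge\Lambda M^2. \tag{6}
$$
The value of $R$ will grow during the stream, but it stays below $k$.

The stream starts with $k$ positive *padding* entries of score $0$. At most $k$ entries follow, so only padding expires. The padding adds a vertical first edge of known length to the ROC hull. If entries never expire, we omit it. In this section, $N_j$ and $P_j$ do not count the padding.

### 5.1 Encoding the points

Give the grid point $(x,y)\in\{0,\dots,M-1\}^2$ the score $j=Mx+y+1$, and let $r_j=y$ be its row. Put $r_0=r_S=0$. We maintain the invariant
$$
P_j=Rj+\Lambda r_j+\delta_j,\qquad N_j=P_j+j+z_j\qquad(0\le j\le S). \tag{7}
$$
Here $z_j\ge0$ is the *depth* of $j$, with $z_0=z_S=0$, and $\delta_j\in[0,\Lambda]$ is its *drift*. Initially the other depths are $1$ and all drifts are $0$. By Eq. 6 the resulting counts increase with $j$, so this state can be created with $2RS+S\le k/2$ entries.

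To increase the depth by one on an interval $[j_1,j_2]$, we append a negative entry with score $j_1$ and a positive entry with score $j_2+1$. To decrease it, we swap the two labels. Both steps preserve Eq. 7, where the positive entry adds one to the drift at its own score and at all larger scores.

A point $(x,y)$ of the masked set corresponds to the grid point $(\lfloor Mx\rfloor,\lfloor My\rfloor)$. Adding the point decreases the depth of that score. Adding a slab $[x_1,x_2]$ increases the depth of all scores from that of $(\lfloor Mx_1\rfloor,0)$ to that of $(\lfloor Mx_2\rfloor,M/2)$. Removals do the opposite. By Property 2 of Proposition 5, the grid points of depth zero are exactly the visible points.

A run thus appends at most $V$ entries. We can also perform it with a shift $\zeta=(\alpha,\beta)/M$, for integers $0\le\alpha,\beta<M/4$, by adding $M\alpha+\beta$ to all its scores.

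### 5.2 Reading the answers

**Lemma 8.** *Assume Eq. 7, and let $Z+\zeta$ be the shifted visible set. Given $R$, the label counts and the amount of padding, a report with error at most $k^{-4}$ determines $\Phi(Z+\zeta)$ within $O(1/M)$. Here $\Phi$ is the area for AUCH, and the energy for the other measures.*

*Proof.* The linear map $(N,P)\mapsto(N-P,\ P-R(N-P))$ has determinant $1$, so it preserves area and orientation. It sends $(N_j,P_j)$ to
$$
(j+z_j,\ \Lambda r_j+\delta_j-Rz_j).
$$
The end points go to $(0,0)$ and $(S,\delta_S)$, where $\delta_S=P_S-RS$ is known. By Eq. 6, a point of positive depth gets a negative ordinate. It then lies below the line through the end points and does not affect the ROC hull. Hence the ROC hull, without the padding edge, maps to the upper hull of the points of depth zero.

Divide the abscissae by $S$ and the ordinates by $\Lambda M$, and call the resulting hull $\tilde f$. Its points are within $O(1/M)$ of $Z+\zeta$ and the anchors. By Lemma 7, it suffices to estimate the area or the energy of $\tilde f$.

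*AUCH.* From the report we obtain the area between the ROC hull and its chord, with the padding edge removed, within $k^{-2}$. This area equals $S\Lambda M\int\tilde f-S\delta_S/2$, which gives $\int\tilde f$.

*Losses.* The padding edge contributes nothing to Eq. 1. An edge that maps to $(\Delta,s\Delta)$ has $p=(R+s)\Delta$ and $n=p+\Delta$. It contributes $\Delta\chi(R+s)$, where
$$
\chi(x)=(2x+1)\,\psi\Big(\frac x{2x+1}\Big),\qquad
\chi''(x)=-\frac{u\big(x/(2x+1)\big)}{(2x+1)^3}.
$$
We have $|s|\le\Lambda M\le R/M$. In this range, admissibility gives $\chi''(R+s)=-(1+O(1/M))\,u(1/2)/(8R^3)$. Applying Taylor's theorem to every edge yields
$$
|W|\,\mathit{loss}_u=S\chi(R)+\delta_S\,\chi'(R)-\big(1+O(1/M)\big)\,\frac{u(1/2)}{16R^3}\cdot\frac{\Lambda^2M^2}S\int(\tilde f')^2 .
$$
The left side is known within $O(k^{-3})$, also when the report is the $H$-measure. Since $R\le k$ and the energy is $O(1)$, this determines the energy within $O(1/M)$. ∎

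We choose $M$ so large that this error is below $\mu/2$. By Proposition 5, we then obtain $\sigma_t$ exactly by subtracting $\Phi_0$, dividing by $\mu$ and rounding.

### 5.3 Removing the drift

One run is much shorter than the initial part of the stream, so an amortized bound needs many runs. Their drift would eventually exceed $\Lambda$. However, if every score receives the same number of positive–negative pairs, then the only effect on Eq. 7 is to increase $R$. The shifts bring us close to this situation.

A *cycle* performs $M^2$ runs with each of the $M^2/16$ shifts, using independent hard inputs. These runs append at most $M^4V/16\le\Lambda$ entries. So if the cycle starts with zero drift, the drift stays in range.

After the runs, all depths are back at their initial values. Hence each score $j$ has received equally many positive and negative entries, say $c_j$ of each. If all $c_j\le2M^2V$, we append further pairs until every score in $[S]$ has received exactly $2M^2V$ pairs. Then Eq. 7 holds with zero drift and with $R$ increased by $2M^2V$. Otherwise the cycle *fails*, and we end the stream.

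**Lemma 9.** *A cycle fails with probability at most $S\exp(-M^2/3)$.*

*Proof.* Fix a score $j$. The offsets $M\alpha+\beta$ are distinct, so different shifts move different scores of an unshifted run to $j$. One run with each shift therefore contributes at most $V$ to $c_j$ in expectation, and $\mathbb E\,c_j\le M^2V$. The runs contribute independent amounts in $[0,V]$, so the Chernoff bound gives $\Pr[c_j>2M^2V]\le\exp(-M^2/3)$. Now sum over $j$. ∎

*Proof of Theorem 1.* A cycle has at most $4SM^2V$ entries. After creating the initial state, we perform $\lfloor k/(8SM^2V)\rfloor$ cycles. They have at most $k/2$ entries and contain $\Theta(k/U)$ runs. Since $M=k^{\Omega(1)}$, Lemma 9 shows that with probability $1-o(1)$ no cycle fails.

Consider one run. Condition on the inputs of all earlier runs, with no earlier cycle having failed. The assumed algorithm and our simulation together form a data structure for the problem of Section 3. Its memory after building the point set is independent of the hard input of this run. The entries we append never depend on the reports, so by Lemma 8 each sum is correct with probability at least $2/3$.

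The simulation itself stores only the arrays and a few counters, which costs $O(U)$ probes in the run. By Proposition 2, the algorithm makes $\Omega(g^2U)$ probes during the run in expectation. Summing over the runs gives
$$
\Omega(g^2k)=\Omega\big(k(\log k/\log\log k)^2\big).
$$
Some fixed stream attains this expectation. ∎

Tied scores are not essential. We can split each score into distinct scores, with its negative entries placed first. The new ROC points lie below the segment that they replace, so the hull does not change.

### 5.4 Two consequences

The estimate in [18] has a relative error guarantee. For our measures, a polynomially small relative error is already nearly as hard as the exact value.

**Corollary 10.** *Let $w$ be as in Theorem 1, and let $1/k\le\epsilon\le w^{-C}$ for a large constant $C$. Suppose that an algorithm reports $1-\mathrm{AUCH}$, or $\mathit{loss}_u$ for a fixed admissible $u$, with relative error at most $\epsilon$ with probability at least $2/3$. Then some update takes $\Omega((\log(1/\epsilon)/\log\log k)^2)$ probes in expectation.*

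*Proof.* Keep the $k$ padding entries, but choose all parameters with $k'=\lfloor\epsilon^{-1/4}\rfloor$ in place of $k$. The unnormalized area above the hull is at most $k'^2$, and the sum in Eq. 1 is $O(k')$. Neither depends on the padding. The reports give them within $k'^{-2}$ and $O(k'^{-3})$, which is what the proof of Lemma 8 needs. The at most $k'$ updates after the padding then cost $\Omega(g^2k')$ probes, with $g=\Theta(\log k'/\log w)$. ∎

The second consequence is purely geometric.

**Corollary 11.** *Consider a collection of planar point sets with $O(\log n)$-bit coordinates. The operations insert or delete a point, split a set by a vertical line, concatenate two sets separated by a vertical line, and report the area of the convex hull of a set. With $w=\Theta(\log n)$, these operations take $\Omega((\log n/\log\log n)^2)$ amortized time over a sequence of $n$ operations.*

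*Proof.* Use Proposition 5 for the area, and round the coordinates to multiples of $1/M$ by Lemma 7. Keep the visible points and the anchors in one set. Keep each covered arc, and the part hidden in step 1 of a query, in a set of its own. Every operation on the masked set becomes $O(1)$ of the listed operations. Choose $g=\Theta(\log n/\log w)$ with $U\le\sqrt n$, and apply Proposition 2 to $\Theta(n/U)$ independent runs. ∎

The tree of Overmars and van Leeuwen [12] supports these operations in $O(\log^2n)$ time, since splitting or joining a balanced tree changes $O(\log n)$ nodes.

## 6 Related work

The closest work is that of Tatti [18, 19], whose $O(\log^2k)$ algorithm is the upper bound that Theorem 1 nearly matches. Monitoring AUC in a sliding window was proposed by Brzezinski and Stefanowski [2], who used linear time per update. Provost and Fawcett [17] developed the ROC hull as a tool for choosing classifiers. Its equivalence with isotonic calibration is due to Fawcett and Niculescu-Mizil [4]. We know of no earlier superlogarithmic lower bound for any of the measures studied here.

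For ordinary dynamic hulls, Demaine and Pătraşcu [3] proved that queries need $\Omega(\log n/\log\log n)$ time when updates are polylogarithmic. Xin [21] recently studied envelopes whose updates shift a suffix of the points, and proved logarithmic lower bounds by a reduction from partial sums. Such reductions obtain one classical query from a constant number of geometric operations. Section 4 obtains $\Theta(\log k/\log\log k)$ of them. The hull of the lattice points in a quadrant, used in Lemma 6, is a Klein polygon from the theory of continued fractions [7].

The framework of Section 3 comes from earlier work. Epochs and their amortized analysis are due to Fredman and Saks [5], and cell sampling to Panigrahy, Talwar and Wieder [13]. Pătraşcu [14] ran many queries in parallel against one epoch, and our choice of one array out of $B$ resembles his blocked set disjointness [15].

Larsen [11] combined epochs with cell sampling to prove an $\Omega((\log n/\log\log n)^2)$ bound for weighted range counting. The certificate in Lemma 3 follows his argument, including the use of answers that are longer than the queries. Weinstein and Yu [20] obtained an amortized version of his bound, and Ko [8, 9, 10] reached the same scale for Boolean problems. We give a separate proof because the geometry forces the $mg$ prefix sums of a query to share only $O(m)$ arguments.

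## 7 Concluding remarks

Maintaining AUCH, the $H$-measure, or the loss after isotonic calibration takes $\log^{2-o(1)}k$ time per entry, whereas AUC takes $O(\log k)$. The difference is already present when entries are only inserted.

A factor of $(\log\log k)^2$ remains between the upper and lower bounds. Our hard streams are also adversarial and extremely long, so faster algorithms may exist for entries drawn from a fixed distribution.

Finally, the proof uses that each measure collects contributions from many hull edges. It does not cover queries about a single edge or vertex, such as the calibrated probability of one score or the best threshold for one cost. Whether these can be supported in near-logarithmic time per operation is an open question.
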